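# A Short Proof of Optimality for an Adaptive Scheme for Two Competing Queues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voice and data packets wait in two discrete-time queues for one server, and their service requirements are geometric. The average data queue is to be minimized subject to a bound on the average voice queue. Shwartz and Makowski proposed to allocate the server by tossing a coin whose bias is tuned by stochastic approximation. Their theorem on this scheme is given a short, self-contained proof under its original hypotheses: load below one, finite second moments, vanishing step sizes with infinite sum, and a bound lying between the values attained by the two static priority rules. The scheme is optimal, and the bias converges in mean square to the root of the constraint equation, except in the degenerate case where every bias is a root. The proof combines one coupling, one scalar recursion and conservation of work. It needs no O.D.E., weak convergence, invariant measure or Poisson equation.

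## 1. INTRODUCTION:

Suppose that voice and data packets share a slotted channel on which transmissions may fail. In every slot a controller picks the type of traffic that may transmit. It wants the average data backlog to be as small as possible, while the average voice backlog stays at or below a level $V$.

Nain and Ross [9] found that conflicts between the two queues can be settled optimally by a coin of fixed bias $\eta^*$, chosen to make the constraint tight. Since $\eta^*$ is hard to compute, Shwartz and Makowski [12] suggested learning it on-line: the bias is raised when the voice queue exceeds $V$ and lowered when it falls short. Their main result ([12], Thms. 4.1 and 4.2) is that the bias tends to $\eta^*$ in probability and that the resulting policy is optimal.

The proof outlined in [12] has four components:

- stability estimates and properties of the invariant measures, partly deferred to a separate report;
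- the weak convergence theorem of Kushner and Shwartz [4], which yields a limiting O.D.E.;
- an extension of Mandl's method [8], which identifies the costs through a Poisson equation;
- the Lagrangian analysis of [9].

The same authors later developed the cost comparison in general form [13]. They also obtained almost sure convergence for networks with routing, by an O.D.E. method that requires Lipschitz estimates for solutions of the Poisson equation [7]. Almost sure convergence is not part of the theorem of [12] and is not considered here.

The proof below starts from the fact that all non-idling policies can be realized so that they empty the system *at the same instants*. The queue sizes then depend on the bias only through the tosses made in the current busy period. Over that period a slowly varying bias is nearly constant. One pathwise inequality (Lemma 5.1) expresses this, and it gives both the continuity of the mean voice queue and the averaging of the noise. Convergence follows from a recursion for the mean square error, and optimality from conservation of work. Beyond elementary probability, only Wald's identities are quoted. In particular, the result of [9] is recovered rather than assumed. The argument also avoids the second moment bound of ([12], Thm. 5.2), which can fail under the stated hypotheses (Remark 4.2).

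The individual devices are known. Conservation of work is classical (Kleinrock [3]), as is comparison with a queue started empty in the past (Loynes [6]). A coupling proof of monotonicity is suggested in ([12], Lemma 6.2), and the mean square recursion goes back to Robbins and Monro [10]. Freezing a slowly adapted parameter $k$ steps back is the method of Roberts and Rosenthal [11] for adaptive Monte Carlo. Related look-back arguments for stochastic approximation appear in Srikant and Ying [14] and, closest to the present setting, in Che, Dong and Tong [1] and Li, Luo and Zhang [5]. The last two papers obtain rates, but assume geometric ergodicity, which second moments do not provide. The contribution here is to let the common busy periods take the place of all mixing and perturbation estimates.

Section 2 recalls the model and Section 3 states the results. Sections 4 and 5 set up the coupling and apply it to fixed biases. Convergence is proved in Section 6 and optimality in Section 7.

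As to notation, $I[\cdot]$ is an indicator, $x^+:=\max(x,0)$, and $[x]_0^1$ is the point of $[0,1]$ nearest to $x$. The superscripts $v$ and $d$ refer to voice and data.

## 2. MODEL AND ASSUMPTIONS:

### The dynamics

The queue sizes $X(n)=(X^v(n),X^d(n))$ at the start of slot $n=1,2,\ldots$ are given by $X(1)=\Xi$ and

$$X^v(n+1)=X^v(n)+A^v(n)-I[X^v(n)\neq0]\,U(n)B^v(n),$$

$$X^d(n+1)=X^d(n)+A^d(n)-I[X^d(n)\neq0]\,(1-U(n))B^d(n).$$

Here $A(n)\in\mathbb N^2$ counts arrivals and $B(n)\in\{0,1\}^2$ records whether a transmission would succeed. The control $U(n)$ is $1$ if voice is selected and $0$ if data is selected. The history $H(n)$ consists of $\Xi$ and the triples $(U(i),A(i),B(i))$, $i<n$. A *policy* $\pi$ is a sequence of $[0,1]$-valued functions $\pi_n$ of $H(n)$, and $E^\pi$ denotes expectation under $\pi$. The assumptions are those of [12].

**(R1)** The law of $\Xi$ is fixed.

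**(R2)** Given $H(n)$ and $U(n)$, the variables $A(n)$, $B^v(n)$, $B^d(n)$ are independent. The vector $A(n)$ has a fixed law with mean $(\lambda^v,\lambda^d)$, and the other two are Bernoulli with parameters $\mu^v,\mu^d\in(0,1]$.

**(R3)** Given $H(n)$, the event $U(n)=1$ has probability $\pi_n(H(n))$.

**(R4)** The components of $\Xi$ and $A(n)$ have finite second moments.

The two components of $A(n)$ may be dependent. As in [12], it is assumed throughout that

$$\rho:=\lambda^v/\mu^v+\lambda^d/\mu^d<1. \tag{2.1}$$

### Policies and costs

A policy is *non-idling* if it never selects an empty queue while the other is non-empty. For $\theta\in[0,1]$, let $f^\theta$ be the non-idling policy that selects voice with probability $\theta$ when both queues are non-empty. Write $E^\theta$ for its expectation. Thus $f^1$ and $f^0$ give static priority to voice and to data, respectively. For $c=v,d$, set

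$$J^c(\pi):=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE^\pi X^c(i).$$

Problem $(P_V)$ is to minimize $J^d(\pi)$ over all policies, idling or not, that satisfy $J^v(\pi)\le V$.

## 3. THE ADAPTIVE SCHEME AND THE MAIN RESULTS:

The adaptive policy $\alpha$ acts as $f^{\eta(n)}$ in slot $n$, where $\eta(1)\in[0,1]$ is given and

$$\eta(n+1)=\Big[\eta(n)+a_n\big(X^v(n+1)-V\big)\Big]_0^1. \tag{3.1}$$

The step sizes and the bound are assumed to satisfy

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty, \tag{3.2}$$

$$J^v(f^1)\le V\le J^v(f^0). \tag{3.3}$$

Condition (3.3) is the one under which [12] defines $\eta^*$, as the solution of

$$J^v(f^\theta)=V,\qquad\theta\in[0,1]. \tag{3.4}$$

**Theorem 3.1.** *Assume (R1)–(R4), (2.1), (3.2) and (3.3). Either every $\theta\in[0,1]$ solves (3.4), or (3.4) has exactly one solution $\eta^*$. In the latter case $E^\alpha(\eta(n)-\eta^*)^2\to0$, and so $\eta(n)\to\eta^*$ in probability.*

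**Proof:** See Section 6.

**Theorem 3.2.** *Under the same assumptions, and in both cases, $E^\alpha X^v(n)\to V$ and $\alpha$ solves $(P_V)$ with $J^v(\alpha)=V$. The same is true of $f^\theta$ for every solution $\theta$ of (3.4).*

**Proof:** See Section 7.

These statements contain Theorems 4.1 and 4.2 of [12], where the step sizes are in addition monotone. In the first alternative of Theorem 3.1, equation (3.4) singles out no value $\eta^*$. This degenerate case is tacitly excluded in [12]. It cannot occur if both arrival rates are positive and transmissions can fail (Remark 5.3).

## 4. STABILITY UNDER NON-IDLING POLICIES:

### One probability space for all policies

Give each packet, independently, a *length*, namely the number of attempts it needs. For type $c$ the length is geometric on $\{1,2,\ldots\}$ with mean $1/\mu^c$. Serve each queue in order of arrival, with ties broken in a fixed way. Take independent uniform variables $\xi(n)$ on $(0,1]$ and set

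$$U(n)=I[\xi(n)\le\pi_n(H(n))].$$

If a packet of type $c$ is attempted in slot $n$, let $B^c(n)$ indicate whether this is its last attempt. Otherwise let $B^c(n)$ be a spare, independent Bernoulli$(\mu^c)$ toss.

An attempt reveals only whether the residual length of the packet was $1$. Hence, by induction and lack of memory, the residual lengths of the packets present at time $n$ are independent and have their original laws, conditionally on $H(n)$ and $U(n)$. The construction therefore satisfies (R1)–(R3).

The *input* of slot $n$ consists of its arrivals, their lengths, $\xi(n)$ and the spare tosses. The inputs are i.i.d. Let $\mathcal G_n$ be the $\sigma$-field generated by the initial packets, their lengths, and the inputs before slot $n$. Then $H(n)$ is $\mathcal G_n$-measurable, and the inputs from slot $n$ on are independent of $\mathcal G_n$.

### The workload

Let $S(0)$ be the total length of the initial packets, and $S(n)$ that of the packets arriving in slot $n\ge1$. These variables are independent and, by (R4), square integrable. For $n\geq1$ they have a common law, with mean $\rho$ and variance $\sigma^2$, say. Define

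$$W(0)=0,\qquad W(n+1)=(W(n)-1)^++S(n). \tag{4.1}$$

The *workload* is the sum of the residual lengths. A policy removes at most one unit of it per slot, and a non-idling policy removes one whenever it can. So the workload at time $n\ge1$ is at least $W(n)$, with equality for non-idling policies. Its conditional mean given $H(n)$ is $X^v(n)/\mu^v+X^d(n)/\mu^d$. Consequently

$$\frac{E^\pi X^v(n)}{\mu^v}+\frac{E^\pi X^d(n)}{\mu^d}\ \ge\ EW(n),\quad\text{with equality if }\pi\text{ is non-idling.} \tag{4.2}$$

For $n\ge1$, (4.1) gives $EW(n+1)-EW(n)=P[W(n)=0]-(1-\rho)$. Since $W\ge0$, it follows that

$$\limsup_{n\to\infty}P[W(n)=0]\ge1-\rho. \tag{4.3}$$

Let $L(n)$ be the length of the busy period containing $n$. That is, $L(n)$ is the size of the largest interval of integers containing $n$ on which $W>0$, and $L(n)=0$ if $W(n)=0$. As $W$ falls by at most one per slot, every non-idling policy satisfies

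$$X^v(n)\le W(n)\le L(n). \tag{4.4}$$

**Lemma 4.1.** *The variables $L(n)$ are uniformly integrable:*

$$\epsilon_k:=\sup_nE\big[L(n)\,I[L(n)>k]\big]\to0\quad\text{as }k\to\infty.$$

**Proof:** For $m\ge0$, let $T_m$ be the first $j\ge0$ at which the walk $S(m)+\sum_{i=1}^j(S(m+i)-1)$ vanishes. This integer walk descends by at most one per step, so it is non-negative up to $T_m$. For the bounded stopping time $\tau=\min(T_m,r)$, this gives

$$(1-\rho)\tau\le S(m)+M,\qquad M:=\sum_{i=1}^{\tau}\big(S(m+i)-\rho\big).$$

Wald's identities (see [2]) state that $EM=0$ and $EM^2=\sigma^2E\tau$. Therefore

$$(1-\rho)E\tau\le ES(m),\qquad(1-\rho)^2E\tau^2\le2E[S(m)^2]+2\sigma^2E\tau.$$

Letting $r\to\infty$ shows that $ET_m^2<\infty$.

If $W(n)>0$ and $m$ is the last zero of $W$ before $n$, then $L(n)=T_m\ge n-m$. Sum over the possible values of $m$, noting that $T_1,T_2,\ldots$ have the same law:

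$$\begin{aligned}\epsilon_k&\le E\big[T_0I[T_0>k]\big]+\sum_{j\ge1}E\big[T_1I[T_1>k,\ T_1\ge j]\big]\\&=E\big[T_0I[T_0>k]\big]+E\big[T_1^2I[T_1>k]\big].\end{aligned}$$

Both terms tend to $0$. Δ

**Remark 4.2.** Theorem 5.2 of [12] asserts that the queue sizes have bounded second moments, and this is used in Sections 7 and 8 there. Such a bound requires a third moment of $N(i):=A^v(i)+A^d(i)$. Indeed, at most $j-1$ of the packets arriving in slot $n-j$ can have left by time $n$, so

$$\big(X^v(n)+X^d(n)\big)^2\ge\sum_{j=1}^{n-1}\big((N(n-j)-j+1)^+\big)^2.$$

The mean of the right side increases to $E[1^2+\cdots+N(1)^2]\ge E[N(1)^3]/3$, which may be infinite under (R4). The proofs below need only uniform integrability.

## 5. THE MEAN VOICE QUEUE – CONTINUITY AND MONOTONICITY:

For $n>k\ge1$, consider a copy of the system that is empty at time $n-k$, receives the inputs of slots $n-k,\ldots,n-1$, and uses $f^\theta$. Let $Y_{n,k}(\theta)$ be its voice queue at time $n$. The random function $Y_{n,k}$ is independent of $\mathcal G_{n-k}$, and

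$$g_k(\theta):=EY_{n,k}(\theta)$$

does not depend on $n$. Moreover, $Y_{n,k}$ is bounded by the number of arrivals in these $k$ slots, and it can jump only at the points $\xi(n-k),\ldots,\xi(n-1)$. A fixed $\theta$ is almost surely none of these points, so $g_k$ is continuous by dominated convergence.

Call $\{\eta(n)\}$ a *bias sequence* if each $\eta(n)$ is a $[0,1]$-valued function of $H(n)$ and the system uses $f^{\eta(n)}$ in slot $n$. Constants and (3.1) are examples. Let $D_{n,k}$ be the event that freezing the bias at time $n-k$ would alter a toss, that is,

$$I[\xi(i)\le\eta(i)]\ne I[\xi(i)\le\eta(n-k)]\quad\text{for some }n-k\le i<n.$$

**Lemma 5.1.** *For every bias sequence and all $n>k\ge1$,*

$$\big|X^v(n)-Y_{n,k}(\eta(n-k))\big|\le L(n)\big(I[L(n)>k]+I[D_{n,k}]\big). \tag{5.1}$$

**Proof:** The workload of the copy starts from $0$ and obeys the monotone recursion (4.1), so it never exceeds $W$. By (4.4), both queue sizes in (5.1) thus lie in $[0,L(n)]$. If $L(n)\le k$, then $W(m)=0$ for some $m\in[n-k,n]$, and both systems are empty at time $m$. Outside $D_{n,k}$ they make the same decisions from then until time $n$, so their queues agree at time $n$. Δ

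**Lemma 5.2.** *The function $g(\theta):=J^v(f^\theta)$ satisfies*

$$g(\theta)=\lim_{n\to\infty}E^\theta X^v(n),\qquad|g(\theta)-g_k(\theta)|\le\epsilon_k. \tag{5.2}$$

*It is continuous on $[0,1]$, and it is either constant or strictly decreasing.*

**Proof:** For a constant bias $D_{n,k}$ is empty, so (5.1) gives $|E^\theta X^v(n)-g_k(\theta)|\le\epsilon_k$ for all $n>k$. Hence $\{E^\theta X^v(n)\}$ is a Cauchy sequence and (5.2) holds. As a uniform limit of the $g_k$, the function $g$ is continuous.

Let $\theta<\theta'$. Run $f^\theta$ and $f^{\theta'}$ on the same initial packets and inputs, and let $R(n)$ and $R'(n)$ be their voice workloads. Then $R(n)\ge R'(n)$ for all $n$, by induction:

- If $R(n)>R'(n)$, the order persists, because these are integers and at most one unit is served in a slot.
- If $R(n)=R'(n)$, the data workloads agree too, both being $W(n)-R(n)$. So if $f^\theta$ serves a voice packet, $f^{\theta'}$ does as well.

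Voice packets are served in order of arrival, so the system with less voice work has no more voice packets than the other. The difference between the voice queues under $f^\theta$ and $f^{\theta'}$ is therefore non-negative, and $g$ is non-increasing.

Now consider the event that $W(n-k)=0$ and $\theta<\xi(i)\le\theta'$ for all $n-k\le i<n$. On this event the two systems are empty at time $n-k$ and then act as $f^0$ and $f^1$. The difference at time $n$ is then $Y_{n,k}(0)-Y_{n,k}(1)$. This variable involves only the arrivals and lengths of those $k$ slots, so it is independent of the event. Taking expectations and using (4.3),

$$g(\theta)-g(\theta')\ge(1-\rho)(\theta'-\theta)^k\big(g_k(0)-g_k(1)\big). \tag{5.3}$$

If $g$ is not constant, then $g(0)>g(1)$, so $g_k(0)>g_k(1)$ for large $k$. By (5.3), $g$ is then strictly decreasing. Δ

**Remark 5.3.** Suppose that, starting from the empty state, a non-idling system can reach a state in which both queues are non-empty. The policies $f^0$ and $f^1$ agree until this first happens. In the next slot only $f^1$ attempts a voice packet, and it succeeds with probability $\mu^v>0$. With the ordering just proved, this gives $g_k(0)>g_k(1)$ for some $k$, so $g$ is strictly decreasing by (5.3).

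The supposition follows from the irreducibility asserted in ([12], Section 6). It also holds whenever $\lambda^v,\lambda^d>0$ and $\min(\mu^v,\mu^d)<1$: a packet of length at least two can be followed, one slot later, by a packet of the other type.

## 6. CONVERGENCE OF THE BIASES $\{\eta(n)\}$:

**Lemma 6.1.** *If a bias sequence satisfies $E|\eta(n+1)-\eta(n)|\to0$, then for every continuous $\phi:[0,1]\to[-1,1]$,*

$$E\Big[\phi(\eta(n))\big(X^v(n)-g(\eta(n))\big)\Big]\to0. \tag{6.1}$$

**Proof:** Fix $k$ and write $\zeta=\eta(n-k)$. Since $\zeta$ is $\mathcal G_{n-k}$-measurable, $E[Y_{n,k}(\zeta)\mid\mathcal G_{n-k}]=g_k(\zeta)$. Thus (5.1) and (5.2) give

$$\Big|E\big[\phi(\zeta)\big(X^v(n)-g(\zeta)\big)\big]\Big|\le2\epsilon_k+E\big[L(n)I[D_{n,k}]\big]. \tag{6.2}$$

Each $\xi(i)$ is uniform and independent of $\mathcal G_i$, so

$$P(D_{n,k})\le\sum_{i=n-k}^{n-1}E|\eta(i)-\zeta|\to0\quad\text{as }n\to\infty.$$

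By Lemma 4.1, the last term of (6.2) tends to $0$. Replacing $\zeta$ by $\eta(n)$ changes the left side of (6.2) by at most

$$E\big[L(n)\,|\phi(\eta(n))-\phi(\zeta)|\big]+E\big|(\phi g)(\eta(n))-(\phi g)(\zeta)\big|.$$

This tends to $0$ too, since $\eta(n)-\zeta\to0$ in probability, $\phi$ and $\phi g$ are bounded and uniformly continuous, and the $L(n)$ are uniformly integrable. The expression in (6.1) therefore has upper limit at most $2\epsilon_k$ in absolute value. Let $k\to\infty$. Δ

The lemma applies to the scheme (3.1), because (4.4), Lemma 4.1 and (3.2) give

$$E^\alpha|\eta(n+1)-\eta(n)|\le a_n\Big(V+\sup_mEL(m)\Big)\to0.$$

**Proof of Theorem 3.1:** By Lemma 5.2 and (3.3), either $g\equiv V$, or $g$ is strictly decreasing and equals $V$ at exactly one point $\eta^*$. Assume the latter, and put $e_n:=E^\alpha(\eta(n)-\eta^*)^2$.

If $y'=[y+h]_0^1$, then $(y'-\eta^*)(y'-y-h)\le0$, since $\eta^*\in[0,1]$. This gives the standard projection inequality

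$$(y'-\eta^*)^2-(y-\eta^*)^2\le2(y'-\eta^*)(y'-y)\le2(y'-\eta^*)h,$$

which contains no term in $h^2$. Apply it to (3.1), and use Lemma 6.1 with $\phi(\theta)=\theta-\eta^*$:

$$\begin{aligned}e_{n+1}-e_n&\le2a_nE^\alpha\big[(\eta(n+1)-\eta^*)(X^v(n+1)-V)\big]\\&=-2a_n\big(E^\alpha\psi(\eta(n+1))+o(1)\big),\end{aligned} \tag{6.3}$$

where $\psi(\theta):=(\theta-\eta^*)(V-g(\theta))$.

Fix $\delta>0$. The function $\psi$ is continuous, and positive except at $\eta^*$. By compactness there is $\kappa>0$ such that

$$\psi(\theta)\ge\kappa\big((\theta-\eta^*)^2-\delta\big),\qquad\theta\in[0,1].$$

For large $n$, the $o(1)$ term in (6.3) is at most $\kappa\delta$ in absolute value, and then

$$(1+2\kappa a_n)(e_{n+1}-2\delta)\le e_n-2\delta.$$

Since $\sum a_n=\infty$, the product of the factors $1+2\kappa a_n$ diverges. Hence $\limsup e_n\le2\delta$, and $\delta$ is arbitrary. Δ

## 7. OPTIMALITY BY CONSERVATION OF WORK:

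**Proof of Theorem 3.2:** First, $E^\alpha g(\eta(n))\to V$. This is trivial if $g\equiv V$, and otherwise follows from Theorem 3.1 and the continuity of $g$. Lemma 6.1 with $\phi\equiv1$ now gives $E^\alpha X^v(n)\to V$, so $J^v(\alpha)=V$.

Let $\pi$ be any policy with $J^v(\pi)\le V$. Since $\alpha$ is non-idling, (4.2) yields

$$E^\alpha X^d(n)\le E^\pi X^d(n)+\frac{\mu^d}{\mu^v}\big(E^\pi X^v(n)-E^\alpha X^v(n)\big),$$

where all terms are finite. Averaging over $n$ and taking upper limits gives

$$J^d(\alpha)\le J^d(\pi)+\frac{\mu^d}{\mu^v}\big(J^v(\pi)-V\big)\le J^d(\pi).$$

Thus $\alpha$ solves $(P_V)$. If $\theta$ solves (3.4), then $f^\theta$ is non-idling and $E^\theta X^v(n)\to V$ by (5.2), so the same two inequalities apply to $f^\theta$. Δ

## REFERENCES:

[1] E. Che, J. Dong and X. T. Tong, "Stochastic gradient descent with adaptive data," arXiv:2410.01195 (2024).

[2] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, Springer-Verlag, New York (1988).

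[3] L. Kleinrock, "A conservation law for a wide class of queueing disciplines," *Naval Res. Logist. Quart.* vol. 12, pp. 181–192 (1965).

[4] H. J. Kushner and A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise," *SIAM J. Control Opt.* vol. 22, pp. 13–27 (1984).

[5] J. Li, Y. Luo and X. Zhang, "Shrinking-tube concentration for adaptive Markovian stochastic approximation," arXiv:2609.29833 (2026).

[6] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.* vol. 58, pp. 497–520 (1962).

[7] A. M. Makowski and A. Shwartz, "Stochastic approximations and adaptive control of a discrete-time single-server network with random routing," *SIAM J. Control Opt.* vol. 30, pp. 1476–1506 (1992). Earlier version: Technical Report 89-106, Systems Research Center, University of Maryland (1989).

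[8] P. Mandl, "Estimation and control in Markov chains," *Adv. Appl. Prob.* vol. 6, pp. 40–60 (1974).

[9] P. Nain and K. W. Ross, *Optimal Priority Assignment with Constraints*, Rapport de Recherche No. 346, INRIA, Rocquencourt (1984).

[10] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.* vol. 22, pp. 400–407 (1951).

[11] G. O. Roberts and J. S. Rosenthal, "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *J. Appl. Prob.* vol. 44, pp. 458–475 (2007).

[12] A. Shwartz and A. M. Makowski, "An optimal adaptive scheme for two competing queues with constraints," in *Analysis and Optimization of Systems* (A. Bensoussan and J. L. Lions, eds.), Lecture Notes in Control and Information Sciences vol. 83, Springer-Verlag (1986).

[13] A. Shwartz and A. M. Makowski, "Comparing policies in Markov decision processes: Mandl's lemma revisited," *Math. Oper. Res.* vol. 15, pp. 155–174 (1990).

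[14] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," *Proc. 32nd Conference on Learning Theory* (2019).
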